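# A SHORT CONVERGENCE PROOF FOR TWO INERTIAL-TYPE PROJECTION METHODS UNDER A CONDITION ON THE SPECTRAL PARAMETER, AND A COUNTEREXAMPLE WITHOUT IT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muhammad, Tammer, Awwal, Elster and Ma stated that their two inertial-type projection algorithms converge for every solvable convex constrained equation with a monotone Lipschitz mapping. Their proof relies on the assertion that the spectral parameters $\widehat\theta_k$ stay between two positive constants. We give a short proof of their conclusion, by a single induction, under the weaker condition $\sum_k\widehat\theta_k^{\,4}=\infty$. A one-sided safeguard enforces this condition. Some such condition is needed: without it, the theorem is false for both algorithms, already for an affine mapping on the plane.

**Keywords.** Derivative-free method; Global convergence; Inertial method; Nonlinear monotone equations; Projection method.

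## 1. INTRODUCTION

Let $F:\mathbb R^n\to\mathbb R^n$, and let $\Lambda\subseteq\mathbb R^n$ be nonempty, closed and convex. Consider the problem

$$\text{find } x\in\Lambda \text{ such that } F(x)=0, \tag{1.1}$$

and denote its solution set by $\chi$.

**Definition 1.1.** The mapping $F$ is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n$.

**Definition 1.2.** The mapping $F$ is *Lipschitz continuous* with constant $L>0$ if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

The technique of Solodov and Svaiter [2] searches along a direction $d_k$ for a point $v_k=x_k+\eta_kd_k$ that defines a hyperplane separating $x_k$ from $\chi$, and then moves towards that hyperplane. Muhammad et al. [1] combined it with inertial points in the spirit of Polyak [3]. They obtained two algorithms whose directions have the leading term $-\widehat\theta_kF(x_k)$, where $\widehat\theta_k>0$ is a spectral parameter. Their main result [1, Theorem 2.1] states that, if $F$ is monotone and Lipschitz continuous and $\chi\neq\emptyset$, then $\liminf_k\|F(x_k)\|=0$ and $\{x_k\}$ converges to a solution.

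The proof in [1] rests on the bounds

$$0<p\le\widehat\theta_k\le q\quad\text{for all }k, \tag{1.2}$$

which are presented in [1, (2.18)–(2.19)] as a consequence of the definition of $\widehat\theta_k$. They do not follow from it. In fact, **the theorem is false as printed** (Proposition 3.1), so it cannot be proved in that form. We prove its full conclusion, for both algorithms and all admissible parameters, under the condition

$$\sum_{k=0}^\infty\widehat\theta_k^{\,4}=\infty. \tag{1.3}$$

This covers every run satisfying (1.2). It also allows $\widehat\theta_k$ to be unbounded or to tend slowly to zero.

General frameworks for such methods are given in [4, 5, 6]. The shortest earlier proofs known to us, such as [6, Lemma 4.2 and Theorem 4.1] and [7, Lemmas 7–9 and Theorem 2], concern other line searches and use two uniform bounds,

$$\langle F(x_k),d_k\rangle\le-c_1\|F(x_k)\|^2,\qquad \|d_k\|\le c_2\|F(x_k)\|.$$

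Like [1], they first show that $\eta_k\|d_k\|\to0$, and then examine the last rejected trial point to pass from this limit to the residual.

Our ingredients come from this literature. The projection inequality (2.8) below is that of [2], with relaxation. Bounding an accepted step from below by Lipschitz continuity is standard, and the two estimates have been combined in rate analyses [6, Section 4], [8]. The paper [8] uses an angle condition together with a rescaling of $d_k$. Our summability conclusion is analogous to Zoutendijk's condition in smooth minimization [9].

The simplification is to measure a trial step by its length $\eta\|d_k\|$, and to control both powers of $\|F\|$ that occur by one bound valid along the whole ray. Termination of the line search, boundedness of the iterates and summability of a weighted residual then come from one induction. We never need to bound the sequences of directions, trial points or inertial points, or to establish that $\eta_k\|d_k\|\to0$.

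Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, and $g_k:=F(x_k)$. Section 2 recalls the algorithms and proves the convergence theorem. Section 3 gives the counterexample, and Section 4 concludes.

## 2. THE ALGORITHMS AND THEIR CONVERGENCE ANALYSIS

We work under the assumptions of [1].

**Assumption 2.1.**

A. The set $\chi$ is nonempty.

B. The mapping $F$ is monotone and Lipschitz continuous with constant $L$.

The only outside fact we use is that the metric projection $P_\Lambda$ satisfies

$$\|P_\Lambda(x)-y\|\le\|x-y\|\quad\text{for all }x\in\mathbb R^n,\ y\in\Lambda. \tag{2.1}$$

Here are the algorithms of [1], in condensed notation.

---

**Algorithm 1 (CGAIS)**

**Input:** $x_{-1},x_0\in\Lambda$; $\kappa,r>0$; $\gamma\in(0,2)$; $\sigma,\rho\in(0,1)$; $c\ge1$; $\alpha_k\in[0,1]$; $Tol\ge0$.

**Step 0:** Put $k:=0$, $\widehat\theta_0:=1$, $d_0:=-g_0$ and $w_0:=x_0+\alpha_0(x_0-x_{-1})$.

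**Step 1:** Stop if $\|g_k\|\le Tol$.

**Step 2:** Put $v_k:=x_k+\eta_kd_k$, where $\eta_k$ is the first $\eta$ in the list $\kappa,\kappa\rho,\kappa\rho^2,\dots$ with

$$-\langle F(x_k+\eta d_k),d_k\rangle\ge\sigma\eta\|d_k\|^2\|F(x_k+\eta d_k)\|^{1/c}. \tag{2.2}$$

**Step 3:** Stop if $F(v_k)=0$. Otherwise put

$$u_k:=\frac{F(v_k)}{\|F(v_k)\|},\qquad h_k:=\langle u_k,x_k-v_k\rangle,\qquad x_{k+1}:=P_\Lambda(x_k-\gamma h_ku_k).$$

**Step 4:** Put $w_{k+1}:=x_{k+1}+\alpha_k(x_{k+1}-x_k)$.

**Step 5:** Increase $k$ by one. With $s:=w_k-w_{k-1}$ and $z:=F(w_k)-F(w_{k-1})+rs$, put

$$\theta_k:=\frac{1}{\langle z,g_k\rangle}\Big\langle g_k,\ s+z-\frac{\|z\|^2}{\langle s,z\rangle}s\Big\rangle,\qquad
\widehat\theta_k:=\begin{cases}\|s\|^2/\langle z,s\rangle,&\text{if }\langle z,g_k\rangle=0\text{ or }\theta_k\le0,\\ \theta_k,&\text{otherwise,}\end{cases} \tag{2.3}$$

$$d_k:=-\widehat\theta_kg_k+\frac{\langle z,g_k\rangle s-\langle s,g_k\rangle z}{\langle z,s\rangle}, \tag{2.4}$$

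and return to Step 1.

**Algorithm 2 (SAIS)**

Proceed as in Algorithm 1, with $d_k:=-\widehat\theta_kg_k$ in place of (2.4).

---

**Remark 2.1.** As in [1], Step 5 presupposes that $w_k\ne w_{k-1}$, and the convergence statements concern runs that do not stop.

The next lemma contains all that we need to know about the directions.

**Lemma 2.1.** *Suppose that Assumption 2.1 holds and that $g_k\neq0$. Put $C:=2(L+r)/r$ and*

$$b_k:=\frac{\widehat\theta_k}{\widehat\theta_k+C}\,\|g_k\|.$$

*Then, in both algorithms,*

$$0<b_k\le\min\{\|g_k\|,\|d_k\|\}\qquad\text{and}\qquad-\langle g_k,d_k\rangle\ge b_k\|d_k\|.$$

*Proof.* For $k\ge1$, Assumption 2.1 gives $\langle z,s\rangle\ge r\|s\|^2>0$ and $\|z\|\le(L+r)\|s\|$. Hence $\widehat\theta_k>0$, and the fraction in (2.4) is orthogonal to $g_k$ and has norm at most $C\|g_k\|$. This fraction is absent for $k=0$ and in Algorithm 2. In every case, therefore,

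$$-\langle g_k,d_k\rangle=\widehat\theta_k\|g_k\|^2,\qquad \widehat\theta_k\|g_k\|\le\|d_k\|\le(\widehat\theta_k+C)\|g_k\|.$$

Since $C\ge1$, the claims follow. □

**Theorem 2.1.** *Suppose that Assumption 2.1 holds. In Algorithms 1 and 2, each line search ends after finitely many trials, and every run that does not stop satisfies $\sum_kb_k^4<\infty$. If such a run also satisfies (1.3), then $\{x_k\}$ converges to a point of $\chi$ and $\|F(x_k)\|\to0$.*

*Proof.* Fix $\hat x\in\chi$, and put $M:=1+L+L\|x_0-\hat x\|$ and $\delta:=\min\{\kappa,\rho/(2M)\}$. We show by induction on $k$ that the line search ends and, unless the algorithm stops,

$$\|x_{k+1}-\hat x\|^2\le\|x_k-\hat x\|^2-\gamma(2-\gamma)\Big(\frac{\sigma\delta^2}{M}\Big)^2b_k^4. \tag{2.5}$$

The earlier steps give $\|x_k-\hat x\|\le\|x_0-\hat x\|$, so $b_k\le\|g_k\|\le M$. Also, a trial point $y=x_k+\eta d_k$ at distance $\ell=\eta\|d_k\|$ from $x_k$ satisfies

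$$\|F(y)\|^\nu\le1+L\|y-\hat x\|\le M\max\{1,\ell\}\qquad\text{for all }\nu\in[0,1]. \tag{2.6}$$

If $\ell\le b_k/(2M)$, then $\ell\le1$, and Lemma 2.1 and (2.6) give

$$-\langle F(y),d_k\rangle\ge(b_k-L\ell)\|d_k\|\ge M\ell\|d_k\|\ge\sigma\eta\|d_k\|^2\|F(y)\|^{1/c}.$$

Every such trial is thus accepted, and the line search ends. The accepted length $\ell_k:=\eta_k\|d_k\|$ either equals $\kappa\|d_k\|$ or is $\rho$ times a rejected length. In both cases $\ell_k\ge\delta b_k$. Since $\delta b_k\le1$, we obtain from (2.2) and (2.6) that

$$h_k\ge\frac{\sigma\ell_k^2}{\|F(v_k)\|^{1-1/c}}\ge\frac{\sigma}{M}\min\{\ell_k^2,\ell_k\}\ge\frac{\sigma\delta^2}{M}\,b_k^2. \tag{2.7}$$

Monotonicity gives $\langle u_k,v_k-\hat x\rangle\ge0$, that is, $\langle u_k,x_k-\hat x\rangle\ge h_k$. By (2.1),

$$\|x_{k+1}-\hat x\|^2\le\|x_k-\hat x-\gamma h_ku_k\|^2\le\|x_k-\hat x\|^2-\gamma(2-\gamma)h_k^2. \tag{2.8}$$

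Together, (2.7) and (2.8) prove (2.5). Summing (2.5) yields $\sum_kb_k^4<\infty$.

Now assume (1.3). Then $\sum_k\big(\widehat\theta_k/(\widehat\theta_k+C)\big)^4=\infty$, because the terms of this series either do not tend to zero or are asymptotic to $\widehat\theta_k^{\,4}/C^4$. Hence $\liminf_k\|g_k\|=0$, and the bounded sequence $\{x_k\}\subseteq\Lambda$ has a cluster point $x^*\in\chi$. By (2.5) with $\hat x=x^*$, the sequence $\|x_k-x^*\|$ is nonincreasing, so it tends to zero. Finally, $F(x_k)\to F(x^*)=0$. □

**Corollary 2.1.** *Suppose that Assumption 2.1 holds. A run of Algorithm 1 or 2 that does not stop converges to a point of $\chi$ in each of the following cases:*

(i) *$\widehat\theta_k$ does not tend to zero, as happens under (1.2);*

(ii) *the test $\theta_k\le0$ in (2.3) is replaced by $\theta_k\le p$, for some fixed $p>0$.*

*Proof.* In case (i), condition (1.3) is immediate. In case (ii), we have $\widehat\theta_k\ge\min\{1,p,1/(L+r)\}$, since $\langle z,s\rangle\le(L+r)\|s\|^2$. The proofs above use the rule (2.3) only through $\widehat\theta_k>0$, so they apply to the modified algorithms. □

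**Remark 2.2.** Two-sided safeguards on spectral parameters are common; see [6, Section 5] and [7, Section 3]. Case (ii) shows that the lower safeguard alone gives these two algorithms the convergence claimed in [1], with no hypothesis beyond Assumption 2.1.

## 3. A COUNTEREXAMPLE

We now show that (1.3) cannot be omitted from Theorem 2.1. The values of $\kappa,r,\gamma,\sigma$ and $c$ below are those used in the experiments of [1].

**Proposition 3.1.** *Let $\Lambda=\mathbb R^2_+$ and $F(\xi,\zeta)=(1-\zeta,\xi)$. Take*

$$\kappa=1,\quad r=0.01,\quad\gamma=1.99,\quad\sigma=10^{-4},\quad c=2,\quad\alpha_k\equiv0,\quad x_{-1}=x_0=(20199,0),$$

*with any $\rho\in(0,1)$ and $Tol\in[0,99]$. Then Assumption 2.1 holds with $\chi=\{(0,1)\}$. However, each of Algorithms 1 and 2 generates an infinite sequence $x_k=(\xi_k,0)$ with*

$$100=\xi_1>\xi_2>\cdots>99.$$

*In particular, $\|F(x_k)\|>99$ for all $k$.*

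*Proof.* Let $J(\xi,\zeta):=(-\zeta,\xi)$ be the rotation by a right angle. Since $F(x)-F(y)=J(x-y)$, the mapping $F$ is monotone with $L=1$. Its only zero is $(0,1)\in\Lambda$.

We first compute one iteration. Suppose that $x_k=(\xi,0)$, so that $g_k=(1,\xi)$, and that

$$d_k=-\widehat\theta_kg_k-\mu Jg_k\quad\text{for some }\mu\ge0. \tag{3.1}$$

Put $t:=\eta_k\widehat\theta_k$ and $a:=1+\eta_k\mu\ge1$. Then $F(v_k)=g_k+\eta_kJd_k=ag_k-tJg_k$, and so

$$\|F(v_k)\|^2=(a^2+t^2)\|g_k\|^2>0,\qquad\langle F(v_k),x_k-v_k\rangle=t\|g_k\|^2.$$

Step 3 therefore gives

$$x_{k+1}=P_\Lambda\Big[(\xi,0)-\frac{\gamma t}{a^2+t^2}\,(a+t\xi,\ a\xi-t)\Big]. \tag{3.2}$$

For $k=0$, (3.1) holds with $\widehat\theta_0=1$ and $\mu=0$. The test (2.2) for $\eta=1$ reads $1\ge10^{-4}(\sqrt2\,\|g_0\|)^{1/2}$, which is true. Thus $t=a=1$ and

$$x_1=P_\Lambda\big[(20199,0)-0.995\,(20200,\,20198)\big]=(100,0).$$

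Next, let $k\ge1$, and suppose that $x_{k-1}=(\xi_{k-1},0)$ and $x_k=(\xi,0)$, with $\xi<\xi_{k-1}$ and $99<\xi\le100$. Then $s=(\omega,0)$ for some $\omega\ne0$, and $z=\omega(r,1)$. Substitution gives $\langle z,g_k\rangle=\omega(\xi+r)\neq0$ and

$$\theta_k=\frac{\xi+1-1/r}{\xi+r}=\frac{\xi-99}{\xi+0.01}>0,\qquad\frac{\langle z,g_k\rangle s-\langle s,g_k\rangle z}{\langle z,s\rangle}=\frac{(\xi,-1)}{r}=-100\,Jg_k. \tag{3.3}$$

So $\widehat\theta_k=\theta_k$, and (3.1) holds with $\mu=100$ in Algorithm 1 and $\mu=0$ in Algorithm 2.

The line search ends by Theorem 2.1. As $\eta_k\le1$, we have $0<t<(\xi-99)/\xi$, and in particular $t\xi<1$. Hence $a\xi-t>0$, and the projection in (3.2) resets the second coordinate to zero. The first coordinate decreases by an amount satisfying

$$0<\frac{\gamma t\,(a+t\xi)}{a^2+t^2}\le\gamma t\,(1+t\xi)<4t<\xi-99.$$

Thus $x_{k+1}=(\xi_{k+1},0)$ with $99<\xi_{k+1}<\xi$, which completes the induction. Neither stopping test is ever met. □

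**Remark 3.1.** In this example Theorem 2.1 forces $\widehat\theta_k\to0$. So the lower bound in (1.2) fails, and (3.3) shows that $x_k\to(99,0)$.

**Remark 3.2.** The choice $\alpha_k\equiv0$ serves only to ensure that $w_k\neq w_{k-1}$. For any inertial parameters the points $w_k$ lie on the first axis, and (3.3) does not depend on $\omega$. The same iterates therefore arise whenever Step 5 is defined, which excludes at most one value of $\alpha_k$ at each step.

## 4. THE CONCLUSION

For a solvable constrained equation with a monotone Lipschitz mapping, the single estimate (2.5) shows that a nonterminating run of CGAIS or SAIS converges to a solution whenever $\sum_k\widehat\theta_k^{\,4}=\infty$. This includes every run with the bounds on which the proof in [1] depends. The unconditional statement in [1, Theorem 2.1] is false for both algorithms. It becomes true when the threshold $0$ in the definition of $\widehat\theta_k$ is replaced by any positive constant.
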